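# Limits of Local Partitioning for Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *leakage* of a set in a directed graph is the weight of its outlinks divided by its own weight. We study how much of a graph must be read to find a set of small leakage, starting from a random seed in a target set of at most $k$ vertices. Links are either weighted by PageRank with jump probability $\beta\le 1/2$, or simply counted, in which case we put $\beta=1$. An algorithm may query inlinks, outlinks, and weights, and its cost is the number of queries plus the size of its output.

If the target has leakage at most $\theta/8$, then leakage $\theta$ can be reached with probability at least $1/2$ at cost $(2k/\theta)^{O(1+\beta/\theta)}$. When $\theta/\beta$ is below an absolute constant and $k$ is sufficiently large, we prove that cost $k^{\Omega(\beta/\theta)}$ is necessary. For fixed $\beta$, $\varepsilon>0$, and $1<a<b$, we also construct $n$-vertex graphs in which the target has polylogarithmic size and leakage at most $(\log n)^{-b}$, yet reaching leakage $(\log n)^{-a}$ costs $n^{1-\varepsilon}$. Thus neither weighting admits a local algorithm with a Cheeger-type guarantee.

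## 1. Introduction

In an undirected graph, a community can be found without reading the rest of the network. From a typical vertex in a set of volume $k$ and conductance $\phi$, local partitioning algorithms find a set of conductance about $\sqrt{\phi}$, up to logarithmic factors, in time polynomial in $k$, $1/\phi$, and $\log n$ [Spielman and Teng 13, Andersen et al. 06, Andersen et al. 16]. Recent work has made these algorithms much faster [Cui et al. 26, Li et al. 26]. In a directed graph, the corresponding task is to find a set that few links leave, however many links enter it.

Andersen, Chung, and Lang extended local partitioning to directed graphs by weighting each link with the flow it carries in a stationary Markov chain [Andersen et al. 08]. They pointed out two limitations. First, a cut of small stationary weight may contain many outlinks. Second, a graph that is not strongly connected has to be replaced by its PageRank Markov chain, in which the random jump gives every small set conductance at least about $\beta$. Their guarantee therefore stops improving once the weight of the real outlinks falls below $\beta$. They argued informally that this is where their method ceases to be useful.

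There was reason to hope that a different method could remove both limitations. With access to the whole graph, directed sparsest cut has an $O(\sqrt{\log n})$ approximation [Agarwal et al. 05], and directed conductance satisfies Cheeger inequalities [Yoshida 16, Lau et al. 23]. There are also local algorithms for related directed problems. One can find a set with few outlinks around a seed, though with no lower bound on its volume [Forster et al. 20], and one can find pairs of sets joined by many links [Macgregor and Sun 21].

We show that both limitations belong to the problem itself. Our lower bounds apply to randomized algorithms that follow links in both directions and know the exact PageRank of every vertex. For counted links, they hold in strongly connected graphs of bounded degree. In the notation of the abstract, there are three results.

1. For small $\theta/\beta$ and sufficiently large $k$, finding leakage $\theta$ from a target of leakage $\theta/8$ has cost $k^{\Theta(\beta/\theta)}$. Promising any smaller fixed positive leakage reduces the exponent by at most a factor $O(\log(\beta/\theta))$.
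2. An algorithm of cost polynomial in $k$ cannot get below a constant multiple of $\beta$, even if the target has leakage $k^{-1+\varepsilon}$. The constant depends on $\varepsilon$ and the polynomial. For counted links, the trivial approximation ratio $O(k)$ therefore cannot be improved to $k^{1-\varepsilon}$.
3. For fixed $\beta$ and targets of polylogarithmic size, there is a sharp threshold. Suppose the target has leakage at most $(\log n)^{-b}$ and we ask for $(\log n)^{-a}$, where $0<a<b$. If $a<1$, cost $n^{o(1)}$ suffices. If $a>1$, then for every $\varepsilon>0$ some such targets require cost $n^{1-\varepsilon}$.

The lower bounds are the main contribution. They rest on the fact that a tree directed toward its root is easy to cross forward and hard to cross backward. Such a tree is itself a set of tiny leakage, so we must give its vertices additional thin outlinks. These would spoil the target unless they lead into further trees, which need still thinner outlinks. We choose the heights of the trees so that the weight escaping from the target decays geometrically, while backward steps remain expensive on average.

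The matching algorithm needs inlinks and access to the weights, and its output can be much larger than the target. Its ingredients are minimum cuts within a set [Lang and Rao 04], local maximum flows [Orecchia and Zhu 14, Veldt et al. 16], and multiplicative updates in the spirit of [Garg and Könemann 07].

Section 2 defines leakage and the query model. Section 3 states the lower bounds, builds a weighted skeleton, and derives the bounds from four lemmas. Sections 4 and 5 convert the skeleton into unweighted graphs for the two weightings. Section 6 gives the algorithm. The three lemmas about the skeleton are proved in the appendix.

## 2. Preliminaries

Let $G$ be a directed graph on a set $V$ of $n$ vertices. A *weighting* gives each vertex a weight $\pi(u)>0$, and each link other than a loop a weight $w(u,x)\ge 0$. We write $\pi(S)$ for the total weight of $S$, and $w(X,Y)$ for the weight of the links from $X$ to $Y$. We put $w(\partial S)=w(S,\bar S)$.

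### 2.1. Leakage

**Definition 2.1.** The *leakage* of a nonempty set $S$ is
$$\Psi(S)=\frac{w(\partial S)}{\pi(S)}.$$

We consider two weightings.

- **Counting weights.** Every link has weight 1, and $\pi(u)$ is the in-degree plus the out-degree of $u$. Here we set $\beta=1$.
- **PageRank weights.** As in [Andersen et al. 08], add a loop at every vertex and let $W$ be the random-walk matrix. For $\beta\in(0,1/2]$, let $\pi$ solve $\pi=\frac{\beta}{n}1_V+(1-\beta)\pi W$, and let $w(u,x)=(1-\beta)\pi(u)W(u,x)$.

With PageRank weights, $\Psi$ is $1-\beta$ times the quantity $\Psi_\beta$ of [Andersen et al. 08, Section 6.1]. If $\pi(S)\le 1/2$, the conductance of $S$ in the PageRank Markov chain is $\Psi(S)+\beta|\bar S|/n$.

Let $f(u)$ and $g(u)$ be the total weights of the links entering and leaving $u$. Both weightings satisfy
$$f(u)\le\pi(u),\qquad g(u)\le \pi(u),\qquad f(u)-g(u)\le\beta\pi(u). \tag{2.1}$$
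For PageRank, the last inequality follows from the identity $\beta\pi(u)=f(u)-g(u)+\beta/n$.

### 2.2. Local Algorithms

A *query* names any vertex $u$. It returns $\pi(u)$ and the lists of inlinks and outlinks of $u$, with their weights. The *cost* of an algorithm is the worst-case value of its number of queries plus the size of its output. Charging for the output excludes answers such as $V$.

**Definition 2.2.** An *instance* is a graph together with a target set $S$ that is unknown to the algorithm. The algorithm receives a seed $v\in S$, drawn with probability $\pi(v)/\pi(S)$. It *reaches* $\theta$ on the instance if, with probability greater than $1/10$, it outputs a nonempty set of leakage at most $\theta$.

The output need not meet $S$. The algorithm may know all numerical parameters, and its computation between queries is unrestricted.

## 3. Lower Bounds for Local Partitioning

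**Theorem 3.1.** *The following statements hold for PageRank weights with any $\beta\in(0,1/2]$. They also hold for counting weights on strongly connected graphs whose degrees are bounded by an absolute constant.*

1. *There is an absolute constant $c>0$ with the following property. Let $0<\psi\le\theta\le c\beta$, and let $k$ be sufficiently large in terms of $\beta,\theta,\psi$. An algorithm that reaches $\theta$ on all instances with $|S|\le k$ and $\Psi(S)\le\psi$ has cost at least $k^E$, where*
$$E=c\,\frac{\beta}{\theta}\,\max\left\{\frac{\psi}{\theta},\ \frac1{\log(\beta/\theta)}\right\}.$$
2. *For all $\varepsilon,A>0$ there is $c=c(\varepsilon,A)>0$ such that, for $k$ sufficiently large in terms of $\beta,\varepsilon,A$, reaching $c\beta$ on all instances with $|S|\le k$ and $\Psi(S)\le k^{-1+\varepsilon}$ requires cost at least $k^A$.*
3. *Fix $\beta$, $\varepsilon>0$, and $1<a<b$. There is a constant $A$ such that, for infinitely many $n$, reaching $(\log n)^{-a}$ on all $n$-vertex instances with $|S|\le(\log n)^A$ and $\Psi(S)\le(\log n)^{-b}$ requires cost at least $n^{1-\varepsilon}$.*

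We will construct two random weighted graphs, called the *null* and *planted skeletons*. Small sets in the first have large leakage, the second contains a small set of tiny leakage, and a seed does not help to tell them apart.

### 3.1. The Skeleton

Fix $B=128$. The parameters are a power $\ell\ge B$ of $B$, a power of two $d$ with $8\le d\le\ell$, and integers $\kappa\ge0$ and $J,r\ge1$. The skeleton has an *open* and a *closed* version, and the closed version requires $\kappa\ge1$. Put $H=(J+1)\kappa$ and $\Lambda=(\ell B^\kappa)^{J+1}$, and define the following quantities.

| | open | closed |
|---|---|---|
| $t_0$ | $\ell$ | $\ell^{J+1}$ |
| $p$ | $d/(\ell B^\kappa)$ | $B^{-\kappa}$ |
| $L$ | $5^{J+2r+1}d^r$ | $(2d)^{3J+2r}(H+1)^J(3\kappa+3)^r$ |
| $\xi$ | $4(4/d)^J+2d\kappa/\ell$ | $d(4/d+4\kappa/\ell)^{J+1}$ |

We also set
$$Q=\lfloor p^{-r}/100\rfloor,\qquad K=200L^2,\qquad K_0=K(d/4)^J,\qquad N=10^4Q\Lambda^4K_0,$$
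and assume that $Q\ge1$.

**Gadgets.** A *gadget* of height $h$ and thickness $t$ is a complete $B$-ary tree with $\log_B\ell+h$ layers. Its edges point toward the root and have capacity $t$. The $\log_B\ell$ layers nearest the root form the *crown*, which has between $\ell/B$ and $\ell$ vertices. The other layers are numbered $1,\dots,h$ away from the root, so layer $i$ has $\ell B^{i-1}$ vertices.

Edges to the rest of the skeleton are attached at *ports*:

- Each leaf has $B$ *inputs* of capacity $t$, giving $\ell B^h$ inputs in all.
- The root has four *outputs of class* 0, each of capacity $t$.
- Each vertex in layer $i\ge1$ has one *thin output of class* $i$, of capacity $t/\ell$.

**Types.** Gadgets have types, which are words of length at most $J$. The empty type has height $\kappa$ and thickness $t_0$. A type $\sigma$ of length less than $J$ has a child $\sigma0$. In the closed version it also has children $\sigma i$ for $1\le i\le h(\sigma)$. Their heights and thicknesses are
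$$h(\sigma i)=\kappa+i\quad(i\ge0),\qquad t(\sigma0)=t(\sigma),\qquad t(\sigma i)=t(\sigma)/\ell\quad(i\ge1).$$
All heights are at most $H$, and all capacities are positive integers.

There are $N_\sigma$ gadgets of type $\sigma$, where
$$N_\emptyset=N(\ell B^\kappa)^J,\qquad N_{\sigma0}=\frac{4N_\sigma}{\ell B^\kappa},\qquad N_{\sigma i}=\frac{N_\sigma}{B^{\kappa+1}}\quad(i\ge1).$$
These are integers, each at least $N$. The class-$i$ outputs of type $\sigma$ and the inputs of type $\sigma i$ are equal in number and capacity, and we join them by a perfect matching. One further vertex, the *hub*, supplies the inputs of the empty type and receives all remaining outputs.

A gadget has at most $\Lambda$ inputs, and neither its outputs nor its vertices outnumber its inputs. The empty type has $N\Lambda$ inputs in total. Hence there are at most $(J+1)N\Lambda\le N\Lambda^2$ vertices outside the hub. For a set $U$ of these vertices, let $t(U)$ be the sum of their thicknesses, and let $\operatorname{cap}(\partial U)$ be the capacity leaving $U$.

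**The two distributions.** In the null skeleton, the matchings are independent and uniform.

In the planted skeleton, we first *mark* $K_\sigma$ uniformly random gadgets of each type, where
$$K_\emptyset=K_0,\qquad K_{\sigma0}=4K_\sigma/d,\qquad K_{\sigma i}=K_\sigma\quad(i\ge1).$$
Thus $K\le K_\sigma\le K_0$. In each marked gadget, divide the inputs into $d$ equal consecutive groups, and choose one *active* input uniformly from each group.

Let $S_0$ consist of the crowns of the marked gadgets and the paths from their active inputs to their roots. Since $d$ divides $\ell$, these paths are disjoint outside the crown. An output is *active* if its vertex is in $S_0$. A marked gadget therefore has four active outputs of class 0 and $d$ of each other class. Finally, choose the matchings uniformly among those that join active outputs to active inputs.

A seed in the planted skeleton is drawn from $S_0$ in proportion to fixed weights that depend only on type and depth. A seed in the null skeleton has the same marginal distribution and is independent of the matchings. The gadgets and their names are public. A *probe* names a matched port and reveals its partner.

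### 3.2. Proof of the Main Theorem

**Lemma 3.2.** *In the planted skeleton,*
$$|S_0|\le K_0(J+1)(H+1)^{J+1}\ell\qquad\text{and}\qquad \operatorname{cap}(\partial S_0)\le B\xi\,t(S_0)/\ell.$$

**Lemma 3.3.** *With probability at least $0.99$, every set $U$ of at most $Q$ non-hub vertices of the null skeleton satisfies $\operatorname{cap}(\partial U)\ge t(U)/(4\ell)$.*

**Lemma 3.4.** *For any algorithm that receives a seed and makes at most $Q$ probes, the transcripts in the null and planted skeletons are within total variation distance $0.03$.*

**Lemma 3.5.** *There is an absolute constant $C\ge1$ such that, in either setting of Theorem 3.1, a skeleton can be converted into a graph $G$ with the following properties. Each non-hub vertex $x$ becomes a block $G_x$ of vertices.*

1. *The vertex set, the blocks, and $\pi$ do not depend on the matchings, and $\pi(G_x)$ depends only on the type and depth of $x$. A query can be answered with at most $2B$ probes.*
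2. *We have $N\le n\le Ct_0N\Lambda^2/\beta$ and $|G_x|\le Ct_0/\beta$.*
3. *The union of the blocks of a nonempty set $U$ has leakage at most $C\beta\operatorname{cap}(\partial U)/t(U)$.*
4. *If the skeleton has the property in Lemma 3.3, then every nonempty set of at most $Q$ vertices of $G$ has leakage greater than $\beta/(C\ell)$.*

Lemmas 3.2–3.4 are proved in Section 8, and Lemma 3.5 in Sections 4 and 5.

**Proof of Theorem 3.1.** Convert the planted skeleton, and let $S$ be the union of the blocks of $S_0$. Then
$$|S|\le Ct_0K_0(J+1)(H+1)^{J+1}\ell/\beta,\qquad \Psi(S)\le CB\xi\beta/\ell. \tag{3.1}$$
To draw a seed from $S$, one may draw a skeleton seed and then a vertex of its block.

Consider an algorithm of cost at most $Q/(2B)$, and stop it on any input where it would exceed this cost. Query its output as well. With at most $Q$ probes, we learn whether the output has leakage at most $\beta/(C\ell)$. This has probability at most $0.01$ in the null skeleton, and hence at most $0.04$ in the planted one. By averaging,
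$$\text{reaching }\beta/(C\ell)\text{ on all planted instances requires cost greater than }Q/(2B). \tag{3.2}$$
It remains to choose the parameters.

*Part 1.* Let $\ell$ be the largest power of $B$ that is at most $\beta/(C\theta)$. For small $c$ we have $\ell\ge B^2$. By (3.1), $\Psi(S)\le\psi$ whenever $\xi\le\xi_0:=\psi/(B^2C^2\theta)$.

First take the open version with $d=8$, $\kappa=\lfloor\xi_0\ell/32\rfloor$, and $J$ so large that $4\cdot2^{-J}\le\xi_0/2$. Then $\xi\le\xi_0$. The size bound in (3.1) is $200^{2r}$ times a quantity independent of $r$. For large $k$, we may therefore take $r=\Omega(\log k)$ with an absolute constant. Since $p\le B^{-\kappa-1}$, we obtain $Q=k^{\Omega(\xi_0\ell)}$, which gives the first term of the maximum.

Next take the closed version with $d=16$ and $\kappa=\ell/16$. Then $\xi=8\cdot2^{-J}$, which is at most $\xi_0$ for a suitable $J$. The size bound is $\ell^{O(r)}$ times a quantity independent of $r$. We may take $r=\Omega(\log k/\log\ell)$, so $Q=k^{\Omega(\ell/\log\ell)}$. This gives the second term.

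*Part 2.* Assume $\varepsilon<1$, and fix $d$ so large that $d/4\ge(2^{15}d)^{1-\varepsilon/2}$. Take the open version with $\kappa=0$. Let $J$ be the largest integer with $(2^{15}d)^J\le k$, and let $r=\lfloor J/\log_2d\rfloor$.

Then $L\le5\cdot250^J$. For fixed $\ell$ and large $k$, (3.1) gives $|S|\le(2^{15}d)^J\le k$ and $\Psi(S)=O((4/d)^J)\le k^{-1+\varepsilon}$. Also $r=\Omega(\log k)$, with a constant depending only on $d$. Choosing $\ell$ large in terms of $d$ and $A$ gives $p^{-r}=(\ell/d)^r\ge k^{A+1}$. Now apply (3.2) with $c=1/(C\ell)$.

*Part 3.* Fix $\delta\in(0,a-1)$, and integers $J>b/\delta$ and $r>6(J+1)/\varepsilon$. Take the closed version with
$$\kappa=B^j,\qquad d=B^{\lfloor\delta j\rfloor},\qquad \ell=\kappa d,$$
and let $j$ tend to infinity. The quantities $t_0$, $K_0$, and $|S|$ are $\kappa^{O(1)}$. By Lemma 3.5,
$$Q\le n\le\kappa^{O(1)}B^{\kappa(r+6J+6)}.$$
Thus $\log n=\Theta(\kappa)$, and $Q/(2B)\ge n^{1-\varepsilon}$ for large $j$. Moreover, $\xi=8(8/d)^J=O(\kappa^{-\delta J})$, so $\Psi(S)\le(\log n)^{-b}$. Finally, $\beta/(C\ell)=\Omega(\kappa^{-1-\delta})\ge(\log n)^{-a}$. The result follows from (3.2). □

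## 4. Counting Outlinks in a Strongly Connected Graph

Here we use the expander replacement of [Papadimitriou and Yannakakis 91]. It relies on a standard fact. For some absolute constant $d_0$, there are graphs of every order with degrees at most $d_0$, in which each set of at most half the vertices has at least as many boundary edges as vertices. Fix one such graph of each order.

**Proof of Lemma 3.5 for counting weights.** Replace each skeleton edge by as many parallel links as its capacity. Then replace each vertex, including the hub, by a block with one vertex for each incident link. Place the fixed expander on each block, with every edge directed both ways.

The resulting graph is simple, strongly connected, and of bounded degree. A block $G_x$ has between $t(x)$ and $(B+4)t(x)$ vertices, and $x$ has at most $B+4$ ports. Statements 1–3 follow.

For statement 4, let $Z$ be a nonempty set of at most $Q$ vertices. Let $U$ consist of the skeleton vertices that have more than half of their block in $Z$. The hub is not in $U$, since its block has at least $N$ vertices. Let $\nu$ be the size of the symmetric difference between $Z$ and the union of the blocks of $U$.

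Expansion within the blocks gives $\nu\le w(\partial Z)$. Each vertex meets just one link between blocks, so
$$\operatorname{cap}(\partial U)\le w(\partial Z)+\nu\le2w(\partial Z).$$
The property in Lemma 3.3 now gives
$$|Z|\le(B+4)t(U)+\nu\le\big(8(B+4)\ell+1\big)\,w(\partial Z).$$
Since $\pi(Z)\le(2d_0+1)|Z|$, we have $\Psi(Z)=\Omega(1/\ell)$. □

## 5. The PageRank Markov Chain

PageRank weights cannot be prescribed directly, so we must arrange for the graph to produce them. Merging $B$ edges multiplies the flow by $B$. We follow each merge with a path along which the random jump removes the surplus.

Throughout this section we multiply all weights by $n$, which does not change leakage. If a vertex has $m\ge1$ outlinks besides its loop, the PageRank equation gives
$$\pi=\frac{m+1}{m+\beta}(f+\beta),\qquad g=\frac{(1-\beta)m}{m+\beta}(f+\beta).$$
Since $\beta\le1/2$, it follows that
$$g\ge\frac{\pi}{4},\qquad g\ge\frac{f+\beta}3,\qquad\text{and, if }f\ge2,\quad g\le\Big(1-\frac\beta2\Big)f\ \text{ and }\ \pi\le3f. \tag{5.1}$$

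### 5.1. The Construction

Replace each non-hub vertex $x$ by a directed path, whose length is chosen below. An edge from $x$ to $x'$ becomes a collection of two-step routes from the last vertex of the path of $x$ to the first vertex of the path of $x'$. A thin edge gets one route, and any other edge gets $\ell$. Each route has its own middle vertex. The block $G_x$ consists of the path of $x$ and the middle vertices of its outgoing routes.

Split the hub into two vertices.

- The vertex $z^-$ is the end of all routes into the hub. It also has links to and from $N$ new vertices.
- The vertex $z^+$ has one link to the first vertex of the path of each leaf of the empty type. It receives links from $\lceil18Bt_0N\Lambda/\beta\rceil$ new vertices that have no other links.

The vertex $z^+$ has between $N$ and $N\Lambda$ outlinks. By (5.1), each has weight $B\omega t_0$ for some $\omega\ge2$. This number does not depend on the path lengths.

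We choose the lengths in topological order, maintaining the following invariant: an edge delivers flow between $\omega$ and $108\omega$ times its capacity. The path of a vertex of thickness $t$ then receives between $B\omega t$ and $108B\omega t$. Make this path as long as possible, subject to its last vertex receiving at least $36\omega t$.

By (5.1), the path has $O(1/\beta)$ vertices and total weight $O(\omega t/\beta)$. Its last vertex receives less than $108\omega t$, and so sends out between $12\omega t$ and $108\omega t$. This flow is divided equally among $\ell$, $\ell+1$, or $4\ell$ routes. Applying (5.1) once more, both links of each route carry between $\omega t/\ell$ and $108\omega t/\ell$. The invariant is preserved.

### 5.2. Leakage in the Resulting Graph

**Proof of Lemma 3.5 for PageRank weights.** All inputs of one type come from outputs of a single type and class. By induction, the lengths and flows in a block depend only on type and depth. The weights at $z^-$ and its $N$ additional neighbors are then independent of the matchings as well. This proves statement 1. Statement 2 follows from $|G_x|=O(\ell+1/\beta)$ and $\ell\le t_0$.

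A block of thickness $t$ receives at least $128\omega t$ and sends out at most $108\omega t$. By (2.1), its weight is at least $20\omega t/\beta$. The blocks of $U$ have outlinks of total weight at most $108\omega\operatorname{cap}(\partial U)$, which proves statement 3.

For statement 4, let $Z$ be a nonempty set of at most $Q$ vertices, and let $U$ be the set of skeleton vertices whose paths meet $Z$. If $z\in\{z^+,z^-\}$ lies in $Z$, then at least half of its outlinks leave $Z$. Hence
$$\pi(z)\le8w(\partial Z). \tag{5.2}$$

Consider $x\in U$. If the last vertex of its path is outside $Z$, then some link of the path leaves $Z$. That link has weight at least $36\omega t(x)$, while the total capacity leaving $x$ is at most $4t(x)$. Otherwise, each route from $x$ to a skeleton vertex outside $U$ either contains a link leaving $Z$ or ends at $z^-\in Z$. Routes of the latter kind deliver at most $\pi(z^-)$ in total. Therefore
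$$\omega\operatorname{cap}(\partial U)\le9w(\partial Z).$$
By the property in Lemma 3.3, the path vertices in $Z$ have total weight
$$O(\omega t(U)/\beta)=O(\ell/\beta)\,w(\partial Z).$$

Every vertex of $Z$ other than $z^+$, $z^-$, and the path vertices has a single outlink, carrying at least a quarter of its weight. This link leaves $Z$ or enters a vertex whose weight we have already bounded. Since $f\le\pi$, we conclude that $\pi(Z)=O(\ell/\beta)\,w(\partial Z)$. □

## 6. A Matching Algorithm

**Theorem 6.1.** *Consider a weighting that satisfies (2.1) for some $\beta\ge0$, and let $\theta\in(0,1]$. Algorithm 1 has cost at most $R=(2k/\theta)^{O(1+\beta/\theta)}$. Its output contains $v$ and has weight at most $R\pi(v)$. If $|S|\le k$, $\Psi(S)\le\theta/8$, and $v$ is drawn from $S$ with probability $\pi(v)/\pi(S)$, then the output has leakage at most $\theta$ with probability at least $1/2$.*

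The algorithm explores the graph using the symmetric capacities $s(u,x)=w(u,x)+w(x,u)$. It repeatedly makes its current cut more expensive, until a cheaper cut appears farther from the seed.

---

**Algorithm 1.** (Finding a set of leakage at most $\theta$ from a seed $v$.)

Let $\gamma=1/(8+2\beta/\theta)$, $\delta=\theta/(32k)$, $\eta=\theta\pi(v)/k$, and $\mu(u)=\theta\pi(u)+\eta$. Let $\tau$ be the least integer with $(1+\gamma\delta)^\tau>1/\delta$.

1. Set $y_0=s$ and $U_{-1}=\{v\}$, and query $v$.
2. For $j=0,\dots,\tau$:
   - Find a set $U_j$ minimizing $F_j(X)=y_j(X,\bar X)+\mu(X)$ over all $X\supseteq U_{j-1}$.
   - Obtain $y_{j+1}$ from $y_j$ by multiplying the capacities between $U_j$ and $\bar U_j$ by $1+\delta$.
3. Output a set $T$ minimizing $w(\partial T)-\theta\pi(T)$ subject to $v\in T\subseteq U_\tau$.

---

**Proof.** *Cost.* We have $F_0(\{v\})\le4\pi(v)$ and, for $j\ge1$,
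$$F_j(U_j)\le F_j(U_{j-1})\le(1+\delta)F_{j-1}(U_{j-1}).$$
Since $1+\delta\le(1+\gamma\delta)^{1/\gamma}$, all these values are at most $F^*=4\pi(v)(2/\delta)^{1/\gamma}$. Hence $|U_\tau|\le F^*/\eta$ and $\pi(U_\tau)\le F^*/\theta$.

Finding $U_j$ is a minimum cut problem with source $U_{j-1}$, in which each other vertex $u$ has an arc of capacity $\mu(u)$ to a sink. We solve it locally, as in [Orecchia and Zhu 14, Veldt et al. 16]. Use only edges with a queried endpoint, and give the sink arcs of unqueried vertices capacity $\eta$. Augment to a maximum flow, query every unqueried vertex whose sink arc is saturated, and repeat.

When no such vertex remains, every vertex reachable from the source in the residual network has been queried. These vertices therefore define a minimum cut of the full network. Augmentation never decreases the flow on a sink arc, so a stage makes at most $F^*/\eta$ queries. As $\tau=O(\log(1/\delta)/(\gamma\delta))$, the cost bound follows. Step 3 is one more minimum cut, on vertices already queried.

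*Good seeds.* Following the idea of [Lang and Rao 04], let $D\subseteq S$ minimize $w(\partial D)-\frac\theta2\pi(D)$. Comparison with $S$ gives $\pi(D)\ge\frac34\pi(S)$. For $T\subseteq D$, comparison with $D\setminus T$ gives $w(T,\bar D)\le w(D\setminus T,T)+\frac\theta2\pi(T)$, and so
$$w(\partial T)\le s(T,D\setminus T)+\tfrac\theta2\pi(T). \tag{6.1}$$
As observed in [Andersen et al. 08], vertices of weight below $\pi(S)/(4k)$ carry at most a quarter of $\pi(S)$. Thus, with probability at least $1/2$, we have $v\in D$ and $\pi(S)\le4k\pi(v)$.

Fix such a seed, and suppose that the algorithm fails. Then each set $T=T_j:=U_j\cap D$ has $w(\partial T)>\theta\pi(T)$. Using (2.1), the bound $\mu(T)\le2\theta\pi(T)$, and then (6.1), we get
$$s(T,\bar T)+\mu(T)\le(4+\beta/\theta)\,w(\partial T)\le\gamma^{-1}s(T,D\setminus T). \tag{6.2}$$

*A potential function.* Define
$$I_j=y_j(T_j,D\setminus T_j),\qquad P_j=I_j+s(T_j,\bar D)+\mu(T_j).$$
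Since $y_j\ge s$, (6.2) implies $I_j\ge\gamma P_j$.

Capacities with both ends outside $U_j$ are still equal to $s$. For $X\subseteq D\setminus T_j$, the inequality $F_j(U_j)\le F_j(U_j\cup X)$ therefore gives
$$y_j(T_j,X)\le s\big(X,D\setminus(T_j\cup X)\big)+s(X,\bar D)+\mu(X). \tag{6.3}$$
Taking $X=D\setminus T_j$ shows that $P_j\le s(D,\bar D)+\mu(D)\le16k\pi(v)$.

For $j<\tau$, let $X_j=T_{j+1}\setminus T_j$ and $a_j=y_j(T_j,X_j)$. The sets $X_j$ are disjoint, so (6.3) gives $\sum_ja_j\le2\pi(D)+\mu(D)\le16k\pi(v)$. Also,
$$I_{j+1}=(1+\delta)(I_j-a_j)+s(X_j,D\setminus T_{j+1}).$$
Combining this with (6.3) yields $P_{j+1}\ge P_j+\delta I_j-\delta a_j$.

Put $P'_j=P_j-\delta\sum_{j\le i<\tau}a_i$. Then $P'_{j+1}\ge(1+\gamma\delta)P'_j$ and $P'_0\ge\theta\pi(v)/2$. It follows that
$$P_\tau\ge(1+\gamma\delta)^\tau\,\theta\pi(v)/2>16k\pi(v),$$
a contradiction. □

The number of arithmetic operations is polynomial in $R$ and the total length of the query answers.

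## 7. Concluding Remarks

### 7.1. When Is Local Partitioning Possible?

For PageRank weights and cost polynomial in $k/\theta$, the boundary lies at the jump probability, as suggested in [Andersen et al. 08]. Theorem 6.1 reaches $\theta=8\Psi(S)+c\beta$ for every fixed $c>0$. Part 2 of Theorem 3.1 shows that the additive term cannot be replaced by $o(\beta)$ as $k$ grows.

Part 3 rules out much weaker guarantees. Fix $\beta$ and positive constants $\delta,\varepsilon,A$. No algorithm of cost $k^An^{1-\varepsilon}$ can reach $\psi^\delta(\log n)^A$ on all targets of size at most $k$ and leakage at most $\psi$. To see this, apply part 3 with $\varepsilon/2$, $a=2$, and $b>\max\{2,(A+2)/\delta\}$.

Directed conductance is often defined using the smaller of the numbers of inlinks and outlinks [Yoshida 16, Lau et al. 23]. The lower bounds for counting weights hold for that definition too. Every non-hub skeleton vertex has more capacity entering than leaving, so the argument of Section 4 also bounds the inlinks of $Z$ from below.

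### 7.2. The Remaining Gap

For small $\theta/\beta$ and large $k$, the exponents in Theorems 3.1 and 6.1 agree up to a constant factor when $\theta/\psi$ is a constant at least 8. For a much smaller fixed $\psi$, they differ by a factor of order $\log(\beta/\theta)$. We do not know which bound is correct in that range.

## 8. Appendix: Proofs of the Lemmas on the Skeleton

**Proof of Lemma 3.2.** The number of marked gadgets grows by a factor of at most $H+1$ from one word length to the next. Each contributes at most $\ell+dH\le\ell(H+1)$ vertices, which gives the size bound. The crowns of the empty type give $t(S_0)\ge K_0t_0\ell/B$. It therefore suffices to prove $\operatorname{cap}(\partial S_0)\le\xi K_0t_0$. The only edges leaving $S_0$ are the active outputs that go to the hub.

In the open version, there are $K_0(4/d)^j$ marked gadgets at length $j$, and so at most $2K_0$ in all. Each loses capacity $d\kappa t_0/\ell$ through thin outputs. Those at length $J$ also lose $4t_0$. The total is at most $\xi K_0t_0$.

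In the closed version, let $\rho=4/d+4\kappa/\ell$, and give each type the potential
$$\varphi(\sigma)=K_\sigma\,t(\sigma)\,2^{h(\sigma)/\kappa}.$$
Since $h(\sigma)\ge\kappa$, we have $\varphi(\sigma0)\le(4/d)\varphi(\sigma)$. Since $1-2^{-1/\kappa}\ge1/(2\kappa)$,
$$\sum_{i=1}^{h(\sigma)}\varphi(\sigma i)=\frac{2K_\sigma t(\sigma)}{\ell}\sum_{i=1}^{h(\sigma)}2^{i/\kappa}\le\frac{4\kappa}\ell\,\varphi(\sigma).$$
The total potential at length $J$ is thus at most $2\rho^JK_0t_0$. A type of length $J$ loses capacity
$$K_\sigma t(\sigma)\big(4+dh(\sigma)/\ell\big)\le(2+d\kappa/\ell)\,\varphi(\sigma)\le\tfrac12d\rho\,\varphi(\sigma).$$
Summing over these types gives the required bound $d\rho^{J+1}K_0t_0$. □

**Proof of Lemma 3.3.** Fix $q\le Q$ gadgets and $2q$ of their outputs, and reveal the partners of these outputs one at a time. Each partner lies in the chosen gadgets with conditional probability at most $q/(N-2q)\le2q/N$. The probability that some $q$ gadgets span at least $2q$ matching edges is therefore at most
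$$\binom{N\Lambda^2}{q}\binom{q\Lambda}{2q}\Big(\frac{2q}N\Big)^{2q}\le\Big(\frac{e^3\Lambda^4q}{N}\Big)^q\le400^{-q}.$$
With probability at least $0.99$, this happens for no $q\le Q$. Assume that this is the case.

Let $T$ be the sum of the thicknesses of the gadgets that meet $U$. By Hall's theorem, the matching edges among these gadgets can be assigned to their end gadgets, with at most two assigned to each. The capacity of an edge is at most the thickness of either end. Hence the matching edges inside $U$ have total capacity at most $2T$.

Let $b$ be the capacity of the tree edges leaving $U$, and let $X$ be the capacity of the thin outputs at vertices of $U$. A gadget that meets $U$ either has its root in $U$ or contains a tree edge leaving $U$. The class-0 outputs at vertices of $U$ thus have capacity at least $4(T-b)$, and
$$\operatorname{cap}(\partial U)\ge b+4(T-b)+X-2T.$$
Since $b\le\operatorname{cap}(\partial U)$, this gives $4\operatorname{cap}(\partial U)\ge T+X$. Crown vertices contribute at most $\ell T$ to $t(U)$, and the other vertices contribute $\ell X$. The lemma follows. □

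**Proof of Lemma 3.4.** We expose the matchings only as they are probed, as in [Goldreich and Ron 02]. We may assume that the algorithm is deterministic and probes only *free* ports, meaning those whose partners are unknown. A gadget is *seen* if it contains the seed or has appeared in a probe or an answer. At most $3Q$ gadgets are seen.

We add marks to the null experiment without affecting its answers. Mark the seed's gadget, and draw its active inputs conditioned on the seed lying in the crown or on an active path. Whenever a probe of an active port is answered by a port of an unseen gadget, mark that gadget, and draw its active inputs conditioned on the answering port being active. No other gadgets are marked.

*Step 1: With probability at least $0.99$, the null experiment marks at most $L$ gadgets.*

Condition on the transcript. Each marked gadget is joined to the seed's gadget by the path of probes through which it was discovered, and every step of this path leaves through an active port. Call a step *forward* if it leaves through an output, and *backward* if it leaves through an input. Forward steps exceed backward steps by at most $J$.

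We will define *cheap* paths so that at most $L$ marked gadgets have cheap paths, while the end of any other path is marked with probability at most $p^r$. This suffices, because $Qp^r\le0.01$.

In the open version, a gadget is entered through an input or a class-0 output. Given that this port is active, any different input is active with probability at most $p$. Call a path cheap if it has at most $r$ backward steps. Any other path has at least $r$ backward steps after its first step, which gives the probability bound. A cheap path has length at most $J+2r$. It is described by a word in five letters, four for the outputs and one for a backward step, together with a choice among $d$ active inputs at each backward step. There are at most $5^{J+2r+1}d^r=L$ descriptions.

In the closed version, call a backward step a *climb* if some forward step precedes it. A climb that leaves a gadget of type $\sigma$ has *price* $h(\sigma)-i\ge0$. Here $i$ is the class of the output through which that gadget was entered, and $i=0$ if it was entered through an input.

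Given that the entry port is active, the climb uses an active input with probability at most $B^{-\text{price}}$. Indeed, a vertex in layer $i\ge1$ has $B^{h(\sigma)-i+1}$ inputs in its subtree, and each group of inputs has at least $B^{h(\sigma)}$ members.

Suppose a maximal run of climbs crosses edges of classes $i_1,\dots,i_m$. Since $h(\sigma i)=\kappa+i$, its prices are
$$\kappa+i_1,\quad\kappa+i_2-i_1,\quad\dots,\quad\kappa+i_m-i_{m-1}.$$
They sum to at least $m\kappa$, and they determine the classes. Call a path cheap if its total price is less than $\kappa r$. Every other path satisfies the probability bound $B^{-\kappa r}=p^r$.

A cheap path has fewer than $r$ climbs and at most $J$ other backward steps, so its length is less than $3J+2r$. We describe it by the following data:

- its sequence of directions, in at most $2^{3J+2r}$ ways;
- its prices, in at most $\binom{\kappa r+r}{r}\le(3\kappa+3)^r$ ways;
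- the classes of the at most $J$ forward steps after which it never returns to the type it left, in at most $(H+1)^J$ ways;
- at each step, which active port of the relevant kind it uses, in at most $d^{3J+2r}$ ways.

These data determine all classes. The types form a tree, so each remaining forward step has the same class as the first climb that returns to the type it left. The classes of the initial backward steps are determined by the seed. There are at most $L$ descriptions, which completes Step 1.

*Step 2: Coupling the experiments.*

Let the *state* consist of the transcript together with the marks and active inputs of the seen gadgets. The initial states have the same distribution. In the planted experiment, conditioned on the state, the remaining marks are uniform among the unseen gadgets of each type, and their active inputs are independent. The remaining matchings are uniform subject to joining active ports to active ports. This holds because all completions of the marking have the same numbers of active ports of each kind.

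Suppose the states agree and at most $L$ seen gadgets are marked. We couple the next probe as follows.

If the probe names an unseen gadget, that gadget is marked in the planted experiment with probability at most $2K_0/N$. Otherwise the states still agree, and we turn to the answer.

If the probed port is inactive, condition on all planted marks. Among the ports of the appropriate type and class, the null answer is uniform on the free ports, and the planted answer is uniform on the free inactive ports. Each distribution is within $2K_0/N$ of the uniform distribution on the free ports of unmarked gadgets. The next states can therefore be coupled with failure probability at most $4K_0/N$.

If the probed port is active, we declare failure when either answer lies in a seen gadget. This has probability at most $6Q/N$ in the null experiment, and at most $L/(K-L)\le2L/K$ in the planted one. Ports of the same type and class are equally likely to be active. Hence, conditioned on lying in an unseen gadget, each answer is uniform over the appropriate ports, and the new active inputs have the same conditional distribution in both experiments.

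Each successful active probe marks a new gadget, so at most $L$ active probes occur before the number of marks exceeds $L$. Together with Step 1, the total failure probability is at most
$$0.01+\frac{6QK_0}N+L\Big(\frac{6Q}N+\frac{2L}K\Big)<0.03.\qquad\square$$

## References

[Agarwal et al. 05] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. "$O(\sqrt{\log n})$ Approximation Algorithms for Min UnCut, Min 2CNF Deletion, and Directed Cut Problems." In *Proceedings of STOC*, 2005.

[Andersen et al. 06] R. Andersen, F. Chung, and K. Lang. "Local Graph Partitioning Using PageRank Vectors." In *Proceedings of FOCS*, pp. 475–486, 2006.

[Andersen et al. 08] R. Andersen, F. Chung, and K. Lang. "Local Partitioning for Directed Graphs Using PageRank." *Internet Mathematics* 5:1–2 (2008), 3–22.

[Andersen et al. 16] R. Andersen, S. Oveis Gharan, Y. Peres, and L. Trevisan. "Almost Optimal Local Graph Clustering Using Evolving Sets." *Journal of the ACM* 63:2 (2016).

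[Cui et al. 26] G. Cui, Z. Wei, and M. Yang. "Revisiting Local Push: Faster Algorithms and Optimal Query Complexity for PageRank and Effective Resistance." arXiv:2609.12076, 2026.

[Forster et al. 20] S. Forster, D. Nanongkai, T. Saranurak, L. Yang, and S. Yingchareonthawornchai. "Computing and Testing Small Connectivity in Near-Linear Time and Queries via Fast Local Cut Algorithms." In *Proceedings of SODA*, 2020.

[Garg and Könemann 07] N. Garg and J. Könemann. "Faster and Simpler Algorithms for Multicommodity Flow and Other Fractional Packing Problems." *SIAM Journal on Computing* 37:2 (2007), 630–652.

[Goldreich and Ron 02] O. Goldreich and D. Ron. "Property Testing in Bounded Degree Graphs." *Algorithmica* 32:2 (2002), 302–343.

[Lang and Rao 04] K. Lang and S. Rao. "A Flow-Based Method for Improving the Expansion or Conductance of Graph Cuts." In *Proceedings of IPCO*, 2004.

[Lau et al. 23] L. C. Lau, K. C. Tung, and R. Wang. "Cheeger Inequalities for Directed Graphs and Hypergraphs Using Reweighted Eigenvalues." In *Proceedings of STOC*, 2023.

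[Li et al. 26] R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. "Nearly Optimal Personalized PageRank Computation." arXiv:2610.06959, 2026.

[Macgregor and Sun 21] P. Macgregor and H. Sun. "Local Algorithms for Finding Densely Connected Clusters." In *Proceedings of ICML*, 2021.

[Orecchia and Zhu 14] L. Orecchia and Z. A. Zhu. "Flow-Based Algorithms for Local Graph Clustering." In *Proceedings of SODA*, 2014.

[Papadimitriou and Yannakakis 91] C. Papadimitriou and M. Yannakakis. "Optimization, Approximation, and Complexity Classes." *Journal of Computer and System Sciences* 43:3 (1991), 425–440.

[Spielman and Teng 13] D. A. Spielman and S.-H. Teng. "A Local Clustering Algorithm for Massive Graphs and Its Application to Nearly Linear Time Graph Partitioning." *SIAM Journal on Computing* 42:1 (2013), 1–26.

[Veldt et al. 16] N. Veldt, D. F. Gleich, and M. W. Mahoney. "A Simple and Strongly-Local Flow-Based Method for Cut Improvement." In *Proceedings of ICML*, 2016.

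[Yoshida 16] Y. Yoshida. "Nonlinear Laplacian for Digraphs and Its Applications to Network Analysis." In *Proceedings of WSDM*, 2016.
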